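# A short proof of the limit theorem for Besag-Clifford e-values

Claude

*Autonomous unpublished manuscript*

## Abstract

A Besag-Clifford e-value normalizes an intractable likelihood ratio by averaging over Markov chain Monte Carlo (MCMC) draws. The main theorem of Dombowsky, Engelhardt and Ramdas (2026) identifies its limit as the number of draws grows. Their proof applies Khinchin's weak law of large numbers conditionally and then removes the conditioning in two stages. We give a direct proof under the same hypotheses, whose core is one line of symmetry and Jensen's inequality. It uses no law of large numbers, truncation, transform or martingale. The same line gives an explicit error bound, and a maximal inequality then gives almost-sure convergence with no continuity assumption.

## 1 Introduction

Consider data $X\in\mathbb R^n$, a null distribution $P$ and an alternative $Q\ll P$, with densities or mass functions $p$ and $q$. The likelihood ratio $E(X)=q(X)/p(X)$ is almost surely finite under both, and it is the log-optimal e-variable for this test. When normalizing constants are unavailable, we can only evaluate $T(x)=cE(x)$ for some unknown $c\in(0,\infty)$. Dombowsky et al. (2026) therefore simulate $Y^{(1)},\dots,Y^{(M)}$ by the parallel method of Besag and Clifford (1989) and report the *Besag-Clifford e-value*

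$$
\widehat E_M(X)=\frac{(M+1)T(X)}{T(X)+\sum_{m=1}^M T(Y^{(m)})},\qquad 0/0:=0. \tag{1}
$$

Their main result (their Theorem 2, restated below as Theorem 1) says that $\widehat E_M(X)$ converges in probability to $E(X)$ divided by an explicit factor that reflects the mixing of the chain.

The original proof is brief because it cites Khinchin's law: averages of independent and identically distributed (iid) integrable variables converge in probability to their mean. That citation contains the whole difficulty, since even the easiest case of the theorem gives the law back.

**Proposition 1.** The special case of Theorem 1 in which the draws are iid from $P$ implies Khinchin's law.

The proof is in Section A.1. A self-contained proof of the theorem must therefore do the work of the weak law with only a first moment available. This article shows that one inequality is enough.

Section 1.1 fixes notation for the sampler, Section 1.2 covers earlier work, and Section 1.3 lists the results. The theorem and its full proof are in Section 2, followed by the almost-sure version and an example. Section 3 compares the proof with the alternatives.

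### 1.1 Markov chain Monte Carlo

Let $U$ be a transition kernel that leaves $P$ invariant, and let $V$ be its time reversal. Write $U^J$ and $V^J$ for the $J$-step kernels. The parallel method has two stages.

1. Draw $Y^{(0)}\sim V^J(X,\cdot)$.
2. Given $(X,Y^{(0)})$, draw $Y^{(1)},Y^{(2)},\dots$ independently from $U^J(Y^{(0)},\cdot)$.

The backward stage makes $X$ exchangeable with the draws under the null, which is why (1) is an e-variable. Our argument uses only the second stage. Throughout, $\mathbb P$ and $\mathbb E$ refer to the joint law of the data and all simulated variables.

### 1.2 Related work

Statistics of the form (1) are known as soft-rank e-values (Wang and Ramdas, 2022; Koning, 2023). Howes (2023, Proposition 3.4) finds the limit of the parallel-method p-value by conditioning on $Y^{(0)}$ and using the weak law. Dombowsky et al. (2026) take the same route for (1), and we know of no other published proof of their theorem.

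The device we use is borrowed from information theory. One singles out a term of a random sum by symmetry, conditions on it, and replaces the other terms by their means through Jensen's inequality. The closest precedent is Yassaee et al. (2013, Theorem 1), who do this with the convex function $1/x$ to bound a probability of correct decoding. Logarithmic versions appear in work on e-values. Theorem 3 of Dombowsky et al. (2026) applies Jensen's inequality to the denominator of (1). Cortinovis et al. (2026, Proposition 4.2) combine this with symmetry to obtain convergence of the e-power, assuming exact sampling and a finite $\chi^2$ divergence.

Our addition is to apply the device to $(a-1)^2/(a+1)$, the function that defines triangular discrimination (Topsøe, 2000). For this function, the bound tends to zero under a first moment alone.

Laws of large numbers have many proofs. Truncation and transform arguments are in Feller (1971) and Durrett (2019), and Reinert (1995) uses Stein's method. Curien (2022) and Diskin and Kireeva (2026) give short proofs of the strong law, and the latter also trade an average for one of its terms by symmetry. Our almost-sure extension uses the classical maximal inequality for reverse submartingales (Doob, 1953), whose short proof we include.

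### 1.3 Summary of contributions

1. We prove Theorem 2 of Dombowsky et al. (2026) at full strength, without any result of that paper or any law of large numbers.
2. The proof bounds the Monte Carlo error in the normalization of (1) for every $M$.
3. The same bound holds uniformly over all larger numbers of draws. This gives almost-sure convergence, and hence also their Theorem 1.

## 2 Limits of unnormalized likelihood ratios

### 2.1 Simple hypotheses

The limit involves the mean of the likelihood ratio after $J$ forward steps,

$$
\Delta^J(y')=\int E(y)\,U^J(y',\mathrm dy).
$$

**Theorem 1** (Dombowsky et al., 2026, Theorem 2)**.** Let $T\propto q/p$, and fix $J$ such that $0<\Delta^J(y')<\infty$ for every $y'$. Let $X\sim W\in\{P,Q\}$, and generate the draws by the parallel method. Then, as $M\to\infty$,

$$
\widehat E_M(X)\overset{pr.}{\longrightarrow}E^J(X):=\frac{E(X)}{\Delta^J(Y^{(0)})}.
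$$

*Proof.* Put $Z_m=E(Y^{(m)})/\Delta^J(Y^{(0)})\ge 0$ and $A_M=(Z_1+\dots+Z_M)/M$. Dividing the numerator and denominator of (1) by $cM\Delta^J(Y^{(0)})$ gives

$$
\widehat E_M(X)=\frac{(1+1/M)\,E^J(X)}{E^J(X)/M+A_M}. \tag{2}
$$

Since $E^J(X)$ is almost surely finite, it suffices to show that $A_M\to1$ in probability.

Given $Y^{(0)}$, the $Z_m$ are iid with mean $1$. They are therefore exchangeable, with $\mathbb E[Z_1]=1$ and $\mathbb E[Z_m\mid Z_1]=1$ for $m\geq 2$. Hence $\mathbb E[A_M]=1$ and $\mathbb E[A_M\mid Z_1]\le 1+Z_1/M$, and so

$$
\mathbb E\left[\frac{(A_M-1)^2}{A_M+1}\right]
=2-4\,\mathbb E\left[\frac{A_M}{A_M+1}\right]
=2-4\,\mathbb E\left[\frac{Z_1}{A_M+1}\right]
\le 2-4\,\mathbb E\left[\frac{Z_1}{2+Z_1/M}\right]. \tag{3}
$$

The three steps are the identity $(a-1)^2=(a+1)^2-4a$, exchangeability, and Jensen's inequality for $1/x$ given $Z_1$. By monotone convergence, the right side tends to $2-2\,\mathbb E[Z_1]=0$. On the event $|A_M-1|>\epsilon$, the integrand on the left is at least $\epsilon^2/(2+\epsilon)$, so Markov's inequality finishes the proof. $\square$

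The idea behind (3) is that Jensen's inequality can be used in both directions. Concavity gives $\mathbb E[A_M/(A_M+1)]\le1/2$, with near equality only if $A_M$ is concentrated at $1$. Once symmetry has replaced the numerator by $Z_1$, the ratio is *convex* in the remaining terms. This gives a lower bound that also tends to $1/2$.

Normalizing by $\Delta^J(Y^{(0)})$ at the outset makes the conditional mean constant, so no conditional limit ever has to be integrated. The law of $X$ enters only through the finiteness of $E(X)$. The theorem therefore holds for every $W$ with that property.

### 2.2 Almost-sure convergence

Denote the right side of (3) by $\delta_M$. Writing $2=2\,\mathbb E[Z_1]$ gives

$$
\delta_M=\mathbb E\left[\frac{2Z_1^2}{2M+Z_1}\right]\le\mathbb E\left[\min\left\{2Z_1,\frac{Z_1^2}{M}\right\}\right]. \tag{4}
$$

We have shown that $\delta_M\to0$ and that $\mathbb P(|A_M-1|>\epsilon)\le(2+\epsilon)\delta_M/\epsilon^2$. The same bound controls all later averages at once.

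**Proposition 2.** In the setting of Theorem 1, for every $M\in\mathbb N$ and $\epsilon>0$,

$$
\mathbb P\Big(\sup_{N\ge M}|A_N-1|>\epsilon\Big)\le\frac{2+\epsilon}{\epsilon^2}\,\delta_M. \tag{5}
$$

Consequently, $\widehat E_M(X)\to E^J(X)$ almost surely.

The proof is in Section A.2. Dombowsky et al. (2026) remark that the convergence is almost sure when $\Delta^J$ is continuous. Proposition 2 shows that continuity is unnecessary. For exact sampling, $U(y,\cdot)=P$ and $\Delta^J\equiv1$, so $\widehat E_M(X)\to E(X)$ almost surely. This is their Theorem 1.

### 2.3 Example: autoregressive models

We revisit the two Gaussian examples of Dombowsky et al. (2026). Here $P=\mathcal N(0,1)$ and $U^J(y,\cdot)=\mathcal N(\phi^Jy,\tau^2)$, where $|\phi|<1$ and $\tau^2=1-\phi^{2J}$.

For the mean shift $Q=\mathcal N(\mu,1)$, we have $Z_1=\exp(\mu\tau G-\mu^2\tau^2/2)$ with $G$ standard normal. Equation (4) gives $\delta_M\le e^{\mu^2\tau^2}/M$ under both hypotheses.

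For the rescaling $Q=\mathcal N(0,\sigma^2)$, we have $E(y)\propto\exp\{(1-\sigma^{-2})y^2/2\}$. For $r>0$, its $r$th moment under $U^J(y',\cdot)$ is finite exactly when $r\kappa<1$, where $\kappa=\tau^2(1-\sigma^{-2})$. Since $\kappa<1$, Theorem 1 always applies. However, $Z_1$ has infinite variance when $\kappa\ge1/2$, for instance when $\sigma^2=4$ and $\phi=1/2$. A direct appeal to Chebyshev's inequality thus fails even in this example, while (3) applies unchanged.

## 3 Discussion

The original proof of Theorem 1 consists of Khinchin's law, the continuous mapping theorem, and two uses of dominated convergence to remove conditioning. One can shorten it on the page by citing the strong law and Fubini's theorem instead. By Proposition 1, either version cites a result as hard as the theorem itself, so the fair comparison includes a proof of the cited law.

- A truncation proof splits each variable at a cutoff, bounds the variance of one part, controls the other part and the shift in the mean, and then lets the cutoff grow.
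- A transform proof expands the characteristic function or Laplace transform at zero, takes a limit of powers, and converts convergence of transforms into convergence in probability.
- The proof of Diskin and Kireeva (2026) works on the infinite sequence, with a tail event, a last-exit decomposition and a passage to the limit.

Equation (3) replaces both the cited law and the removal of conditioning. It concerns a single $M$, has no auxiliary parameter, and treats deviations in both directions together. Its one limit is a monotone limit involving the single variable $Z_1$.

The calculation uses only that the $Z_m$ are nonnegative and exchangeable, with $\mathbb E[Z_2\mid Z_1]=1$. It therefore also covers any other sampler whose normalized statistics have these properties.

## Supplemental material

## A Proofs

Neither argument below is needed for Theorem 1.

### A.1 Proof of Proposition 1

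By treating positive and negative parts separately, it is enough to derive Khinchin's law for a distribution on $[0,\infty)$ with finite mean $\mu$. Let $F^{-1}$ be its quantile function. Take $P$ uniform on $(0,1)$, let $U(y,\cdot)=V(y,\cdot)=P$, and set

$$
q(x)=\frac{1+F^{-1}(x)}{1+\mu},\qquad 0<x<1.
$$

Then $\Delta^J\equiv1$, and $0<E(X)<\infty$ almost surely. The variables $\xi_m=F^{-1}(Y^{(m)})$ are iid with the given distribution. By (2) and the conclusion of Theorem 1,

$$
\frac{1+M^{-1}\sum_{m=1}^M\xi_m}{1+\mu}=A_M=\Big(1+\frac1M\Big)\frac{E(X)}{\widehat E_M(X)}-\frac{E(X)}{M}\overset{pr.}{\longrightarrow}1.
$$

Thus $M^{-1}\sum_{m=1}^M\xi_m\to\mu$ in probability. $\square$

### A.2 Proof of Proposition 2

The function $f(a)=(a-1)^2/(a+1)=a-3+4/(a+1)$ is nonnegative and convex on $[0,\infty)$. Fix $L\ge M$, and for $M\le N\le L$ let $\mathcal G_N=\sigma(A_N,\dots,A_L)$.

Permuting $Z_1,\dots,Z_N$ changes neither the joint law of the sequence nor $A_N,\dots,A_L$. The conditional means $\mathbb E[Z_m\mid\mathcal G_N]$ for $m\le N$ are therefore all equal, and their average is $A_N$. It follows that $\mathbb E[A_M\mid\mathcal G_N]=A_N$. Jensen's inequality then gives $f(A_N)\le\mathbb E[f(A_M)\mid\mathcal G_N]$.

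Let $B_N\in\mathcal G_N$ be the event that $N$ is the last index in $\{M,\dots,L\}$ with $|A_N-1|>\epsilon$. Then

$$
\frac{\epsilon^2}{2+\epsilon}\,\mathbb P(B_N)\le\mathbb E[f(A_N)\mathbf 1_{B_N}]\le\mathbb E[f(A_M)\mathbf 1_{B_N}].
$$

The events $B_N$ are disjoint, so summing over $N$ and applying (3) yields

$$
\frac{\epsilon^2}{2+\epsilon}\,\mathbb P\Big(\max_{M\le N\le L}|A_N-1|>\epsilon\Big)\le\mathbb E[f(A_M)]\le\delta_M.
$$

Letting $L\to\infty$ proves (5). Letting $M\to\infty$ in (5) shows that $\limsup_N|A_N-1|\le\epsilon$ almost surely. Taking $\epsilon=1/k$ for $k\in\mathbb N$ gives $A_N\to1$ almost surely, and (2) gives $\widehat E_M(X)\to E^J(X)$ almost surely. $\square$
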